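# THE MINIMAL LOSS OF A WAVEGUIDE JUNCTION MADE OF SMALL DIRICHLET HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological optimization reduces the energy loss of a waveguide junction by inserting small metallic obstacles. We determine how far this reduction can go for the Helmholtz equation at a fixed frequency, in a planar polygonal junction with single-mode guides and an absorbing boundary. The obstacles are at most $N$ disjoint Dirichlet discs of radius $\varepsilon\to0$, with $N\varepsilon|\log\varepsilon|\to0$, placed arbitrarily in a fixed bounded design domain away from the absorbing boundary. As their total capacity $\Lambda$ tends to infinity, the loss is at least $\exp(-(2+o(1))\sqrt{\Lambda/C_*})$, where $C_*$ is the least capacity of a path from the input to an output. The constant $2$ is approached when the design domain is large enough.

**Key words.** topological optimization, Helmholtz equation, waveguides, small holes, capacity, unique continuation

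**AMS subject classifications.** 49Q10, 35J05, 35B60, 31A15, 78A50

## 1. Introduction

Samet, Amstutz, and Masmoudi [16] showed that a Dirichlet hole of radius $\varepsilon$ changes a cost function of the planar Helmholtz equation by
$$f(\varepsilon)\,\Re(u\bar p)+o(f(\varepsilon)),\qquad f(\varepsilon)=2\pi/|\log\varepsilon|,$$
where the direct and adjoint states $u,p$ are evaluated at the center of the hole. Starting from free space, they used this formula to design junctions, and measured their quality by the relative loss of energy $P$. The expansion gives the effect of one hole. Higher order expansions, such as [17], treat a fixed number of holes. Neither tells how small a loss a large number of holes can achieve.

The known results for many holes mostly concern prescribed arrangements. A lattice of holes acts as a positive potential [5, 15]. A regular row of wires shields only at an algebraic rate [3, 9]. Well placed small obstacles can cancel the reflection in a closed guide [4]. We know of no lower bound for the loss that is uniform over all arrangements of a growing number of holes. Such a bound has to limit destructive interference, for which the designer has $2N$ free parameters.

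In this paper we obtain such a bound and show that its exponential rate is optimal. The cost of $N$ holes is measured by
$$\Lambda=\Lambda(N,\varepsilon)=\frac{2\pi N}{\log\big(1/(\varepsilon\sqrt N)\big)}, \tag{1.1}$$
which lies between $Nf(\varepsilon)$ and $2Nf(\varepsilon)$ when $N\varepsilon\le1$. We work in the regime
$$N\ge1,\qquad\varepsilon\to0,\qquad N\varepsilon|\log\varepsilon|\to0 . \tag{1.2}$$
Up to the logarithm, this says that there are too few holes to form a solid wall. For a polygonal junction with single-mode guides, and any fixed bounded design domain away from the absorbing boundary, every arrangement satisfies
$$P\ \ge\ \exp\Big(-(2+o(1))\sqrt{\Lambda/C_*}\Big)\qquad\text{as }\Lambda\to\infty. \tag{1.3}$$
The constant $C_*$, defined in (3.3), is the value of a minimal capacity problem and does not depend on the frequency. Conversely, every constant smaller than $2$ is achieved in a suitable design domain, with no reflection at all. In particular, when $\log N=o(|\log\varepsilon|)$, a loss $P\to0$ requires
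$$N\ \ge\ \Big(\frac{C_*}{8\pi}-o(1)\Big)\,|\log\varepsilon|\,\log^2P$$
holes, whichever algorithm places them. We keep the absorbing condition of [16] on the outer boundary. In the guides we use the exact radiation condition, which [16] approximates by a Robin condition.

The lower bound is a quantitative unique continuation property. The closest earlier result is that of Kenig, Silvestre, and Wang [10], who obtain a three-ball inequality with constant $\exp(C\|V\|_\infty^{1/2})$ for real solutions of $\Delta u=Vu$ with $V\ge0$. We borrow their positive multiplier and stream function. Potentials in $L^p$, $p>1$, are treated in [7], and bounded potentials of either sign in [12, 13]. These estimates do not cover holes, on which the potential is infinite and only a total capacity is controlled. They also leave the constant in the exponent undetermined. We identify this constant by showing that any additional decay would force too many sign changes. The link between growth and sign changes in the plane is classical; see [14].

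Section 2 contains a local compactness theorem. In section 3 it is applied to the waveguide problem, and (1.3) is proved. Nearly optimal designs are constructed in section 4. Some standard estimates are collected in section 5.

## 2. A general compactness result

We identify $\mathbb R^2$ with $\mathbb C$, fix $k>0$, and put $q=3/2$. If a continuous function $v$ vanishes on a closed set and solves $\Delta v+k^2v=0$ elsewhere, then $\Delta|v|\ge-k^2|v|$. Comparison with $J_0(k|\cdot-z|)$ gives
$$\sup_{B(z,r)}|v|\le2\max_{\partial B(z,r)}|v|\qquad\text{if }kr\le1. \tag{2.1}$$

Let $B$ be a disc of radius at most $1/(4k)$, and write $tB$ for its concentric dilates. Let $K_n$ be a union of at most $2N_n$ disjoint closed discs of radius $\varepsilon_n$. Let $u_n\in H^1(4B)$ be real and continuous, vanish on $K_n$, and solve the Helmholtz equation in $4B\setminus K_n$. We usually omit the index $n$, and constants do not depend on it.

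*Hypothesis 1.* Condition (1.2) holds, and there are numbers $\lambda=\lambda_n\to\infty$ such that $\Lambda=O(\lambda^2)$ and $|u|\le e^\lambda$.

A *comb of height $t$* for $u$ consists of a segment $Z$ and of disjoint arcs, called teeth, with the following properties. The teeth leave $Z$ on the same side and meet it only at their initial points. On each tooth $u$ has a strict sign, and these signs alternate along $Z$. Finally, $|u|<t$ on $Z$, and $|u|>4t$ at the end of each tooth.

*Hypothesis 2.* Almost every point of $B$ has a neighborhood in which the largest number of teeth of a comb of height at least $\lambda$ is $o(\lambda)$.

Let $K'$ and $K''$ be the unions of the concentric discs of radii $2\varepsilon$ and $4\varepsilon$. We set
$$\delta=\operatorname{dist}(\cdot,K),\qquad\tau=N^{-1/2}|\log\varepsilon|^{-3},\qquad\eta=\min\Big(1,\frac{\log(1+\delta/\varepsilon)}{\log(\tau/\varepsilon)}\Big).$$
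Each disc contributes at most $2\pi/\log(\tau/\varepsilon)=(1+o(1))\Lambda/N$ to $\int|\nabla\eta|^2$. After extraction, $\lambda^{-2}|\nabla\eta|^2$ therefore converges weakly to a finite measure $\nu$. We denote by $\mu$ the density of its absolutely continuous part.

The object of this section is the *upper limit* of $(u_n)$,
$$U(z)=\lim_{r\to0}\ \limsup_{n\to\infty}\ \lambda^{-1}\sup_{B(z,r)}\log(1+|u|), \tag{2.2}$$
which is upper semicontinuous. We shall prove that $|\nabla U|^2\le\mu$.

Choose a concentric disc between $3B$ and $4B$ whose boundary misses $K$. In this disc, let $\varphi$ solve the Helmholtz equation off $K$, with $\varphi=0$ on $K$ and $\varphi=e^\lambda$ on the outer circle. By the maximum principle, $|u|\le\varphi\le2e^\lambda$, and $\varphi>0$ off $K$.

**Lemma 2.1.** *Under Hypothesis 1, for $\zeta\in C_c^\infty(B)$,*
$$\limsup\lambda^{-2}\int_{\{\eta=1\}}\zeta^2|\nabla\log\varphi|^2\le\int\zeta^2\,d\nu, \tag{2.3}$$
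$$\|\nabla\log\varphi\|_{L^q(2B\setminus K')}\le C\lambda, \tag{2.4}$$
$$|\nabla\varphi|\le C\min(\varphi/\delta,\ e^\lambda/\varepsilon)\quad\text{in }2B\cap(K'\setminus K). \tag{2.5}$$

*Proof.* Testing the equation of $\varphi$ with $v^2/\varphi$ gives
$$\int|\nabla v-v\nabla\log\varphi|^2\le\int|\nabla v|^2$$
for $v\in C_c^\infty(3B\setminus K)$. By Fatou's lemma this extends to $v\in H^1_0(3B\setminus K)$. The choice $v=\zeta\eta$ yields (2.3).

With a cutoff equal to $1$ on $2B$ we also get $\|\eta\nabla\log\varphi\|_{L^2(2B\setminus K)}\le C\lambda$. Off $K'$ we have $\eta\ge c/|\log\varepsilon|$, while $|\{\eta<1\}|\le C|\log\varepsilon|^{-6}$. Hence $1/\eta$ is bounded in $L^6(2B\setminus K')$, and Hölder's inequality gives (2.4).

Harnack's inequality and the interior gradient estimate give $|\nabla\varphi|\le C\varphi/\delta$. In the annulus of radii $\varepsilon,2\varepsilon$ about the nearest hole, $\Delta\varphi\ge-2k^2e^\lambda$. A radial barrier gives $\varphi\le Ce^\lambda\delta/\varepsilon$, which proves (2.5). ∎

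We shall use (2.5) together with
$$\int_{K'\setminus K}\min(1/\delta,\ e^\lambda/\varepsilon)\le CN\varepsilon\lambda. \tag{2.6}$$

**Lemma 2.2.** *Assume Hypothesis 1. Let $w=w_n$ be Lipschitz in $2B$, with $\bar\partial w=aw$, $a\in L^\infty$, and*
$$\|a\|_{L^q(2B\setminus K')}\le C\lambda,\qquad\|a\|_{L^1(2B\cap K')}\le CN\varepsilon\lambda,\qquad\|\log|w|\|_{L^1(2B)}\le C\lambda. \tag{2.7}$$
*Then $w$ has $O(\lambda)$ zeros in $B$. Along a subsequence we can write*
$$\lambda^{-1}\log|w|=\rho'+\rho'',\qquad\lambda^{-1}(\partial_y,-\partial_x)\arg w=X'+X'',$$
*with the following properties.*

1. *$\rho'\rightharpoonup\rho$ in $W^{1,q}(B)$, $X'\rightharpoonup X$ in $L^q(B)$, and $|\nabla\rho'-X'|=2\lambda^{-1}|a|\mathbf 1_{B\setminus K'}$.*
2. *The norms of $\rho''$, $\nabla\rho''$, and $X''$ in $L^1(B\setminus K'')$ tend to zero.*
3. *For every $z$ and almost every $r$, $\lambda^{-1}\log|w|$ converges to the trace of $\rho$, uniformly on closed arcs of $\partial B(z,r)\cap B$.*

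*Proof.* Let $s'$ and $s''$ be the convolutions of $1/(\pi z)$ with $a\mathbf 1_{2B\setminus K'}$ and $a\mathbf 1_{2B\cap K'}$. Then $h=we^{-s'-s''}$ is holomorphic. The Beurling transform is bounded on $L^q$ [2], so $\|s'\|_{W^{1,q}(2B)}\le C\lambda$. Integrating the kernel $|z|^{-1}$, and the kernel $|z|^{-2}$ over $|z|\ge2\varepsilon$, we find
$$\|s''\|_{L^1(2B)}+\|\nabla s''\|_{L^1(2B\setminus K'')}\le CN\varepsilon|\log\varepsilon|\,\lambda=o(\lambda).$$
Thus the subharmonic function $\log|h|$ is $O(\lambda)$ in $L^1(2B)$, and its Riesz mass in $\frac32B$ is $O(\lambda)$. This bounds the number of zeros and, by the Riesz decomposition, gives $\|\log|h|\|_{W^{1,q}(B)}\le C\lambda$. We define $\rho',X'$ from the factor $he^{s'}$ and $\rho'',X''$ from the factor $e^{s''}$. Properties 1 and 2 follow.

Extract again, so that $N\varepsilon$, $\|\rho'-\rho\|_{L^q}^{q-1}$, and the norms in property 2 are summable in $n$. Then almost every circle about $z$ misses $K''$ for large $n$. On an arc or segment $I$,
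$$\sup_I|F|^p\le\frac1{|I|}\int_I|F|^p+p\int_I|F|^{p-1}|\nabla F|. \tag{2.8}$$
Apply this to $\rho'-\rho$ with $p=q$ and, on the circles missing $K''$, to $\rho''$ with $p=1$. Integrating in $r$ and summing over $n$ proves property 3. ∎

By (2.4)–(2.6), the lemma applies to $w=1+\varphi$. In that case $X=0$, and we denote the limit $\rho$ by $L$. We next construct a complex amplitude for $u$.

**Lemma 2.3.** *Assume Hypothesis 1, and let $b$ be a disc with $\overline{2b}\subset B$. There are functions $w$ satisfying the assumptions of Lemma 2.2 that are smooth off $K$, do not vanish on $K$, and have only nondegenerate zeros. They satisfy*
$$\Re w=\frac{u\varphi}{1+\varphi},\qquad2|a|\le\Big(1+\frac1{1+\varphi}\Big)|\nabla\log\varphi|\quad\text{off }K, \tag{2.9}$$
$$\|(1+\varphi)w\|_{L^2(b)}\le C_b\big(1+\sup_{2b}|u|\big)\big(1+\sup_{2b}\varphi\big). \tag{2.10}$$

*Proof.* The field $\varphi\nabla u-u\nabla\varphi$ is continuous, divergence free, and zero on $K$. It equals $(\partial_y\psi,-\partial_x\psi)$ for a function $\psi$ with zero mean on $b$, and $\psi$ is locally constant on $K$. For $c\in[0,1]$ put
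$$g=\varphi u+i(\psi+c),\qquad w=g/(1+\varphi).$$
Then $\bar\partial g=2u\bar\partial\varphi$. Hence $\bar\partial w=aw$, where $a=0$ on $K$ and, elsewhere,
$$a=\frac{2u\bar\partial\varphi}{g}-\frac{\bar\partial\varphi}{1+\varphi}=\frac{\bar\partial\varphi}{\varphi}\Big(\frac{\bar g}{g}+\frac1{1+\varphi}\Big).$$
This gives (2.9), and with (2.4) the first bound of (2.7). The inequalities of Caccioppoli and Poincaré give (2.10) and $\|g\|_{L^2(2B)}\le C_be^{2\lambda}$. It follows that $\int_{2B}\log^+|w|\le C\lambda$.

For almost every $c$, the number $-c$ is not a value of $\psi$ on $K$ and is a regular value of $\psi$ off $K$. Then $g\ne0$ near $K$, so $a$ is bounded. At a zero of $g$ we have $\nabla(\varphi u)=(\partial_y\psi,-\partial_x\psi)\ne0$, so the zero is nondegenerate.

Since $|g|\ge|\varphi u|^{1/2}|\psi+c|^{1/2}$ and $|u|\le\varphi$, we have $\int_0^1|u/g|\,dc\le C$. By (2.5),
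$$\int_0^1|a|\,dc\le C\min(1/\delta,\ e^\lambda/\varepsilon)\quad\text{in }2B\cap(K'\setminus K).$$
Also $\int_0^1\log^-|w|\,dc\le C\lambda$ at every point. By (2.6) and Markov's inequality, the remaining bounds in (2.7) hold for a set of values of $c$ of positive measure. ∎

The next lemma is responsible for the exact constant.

**Lemma 2.4.** *Assume Hypotheses 1 and 2, and let $\rho,X$ be the limits associated with the functions of Lemma 2.3. Then $X\cdot\nabla\rho=0$ almost everywhere on $\{\rho>0\}$.*

*Proof.* After extraction, the measures $(1+|\nabla\rho'|^q+|X'|^q)\,dx\,dy$, plus $\lambda^{-1}$ times the counting measure of the zeros of $w$, converge weakly to a finite measure $\mathfrak m$ on $B$.

Suppose the conclusion fails. Then it fails at a point, taken as the origin, where Hypothesis 2 applies, $\rho$ is differentiable in the $L^q$ sense [8], $X$ has a Lebesgue point, and $\mathfrak m$ has a finite density, the same for all shapes of rectangles. Let $A$ exceed this density. After a rotation,
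$$\rho(0)>0,\qquad\nabla\rho(0)=(0,p),\quad p>0,\qquad\xi:=|X_2(0)|>0.$$
Let $\beta>0$ be a small multiple of $\xi/A$, and put $S_r=[-2r,2r]\times[-2\beta r,2\beta r]$. In what follows, $r$ is small and then $n$ is large.

*Step 1: choice of a rectangle.* By Fubini's theorem there are $x_\pm$, with $r<\pm x_\pm<2r$, such that the vertical sections of $S_r$ at $x_\pm$ miss $K''$ and the zeros of $w$, and $\arg w$ has total variation at most $CA\beta r\lambda$ on them. Here $C$ is absolute.

Put $F=\rho'-\rho(0)-py$. The mean of $|F|^q$ on $S_r$ is $o(r^q)$, and that of $|\nabla F|^q$ is $O(1)$. We apply (2.8) and property 2. Apart from a proportion $o(1)$, the horizontal sections of $S_r$ miss $K''$ and the zeros, and satisfy $\int|X''|\,dx=o(r)$ and
$$\big|\lambda^{-1}\log|w|-\rho(0)-py\big|\le p\beta r/2. \tag{2.11}$$

By weak convergence, the mean of $\int_{x_-}^{x_+}X_2'\,dx$ over $y\in(\beta r,2\beta r)$ is $(x_+-x_-)X_2(0)+o(r)$. By Hölder's inequality, the discarded sections contribute $o(r)$ to it. Hence there is a good section $y_+\in(\beta r,2\beta r)$ along which $\arg w$ changes between $x_-$ and $x_+$ by at least $\xi r\lambda$ in absolute value. Choose also a good section $y_-\in(-2\beta r,-\beta r)$, and put
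$$Q=[x_-,x_+]\times[y_-,y_+],\qquad t=e^{\lambda\rho(0)}\ge\lambda.$$
By (2.9), $|\Re w|\le|u|\le|w|+1$. Thus (2.11) gives $|u|<t$ on the bottom of $Q$ and $|w|>8t$ on its top.

*Step 2: construction of a comb.* For $\vartheta\in(-\pi/4,\pi/4)$ consider
$$\gamma^\pm=\{z\in Q:\ \pm e^{-i\vartheta}w(z)>0\}.$$
These sets stay away from $K$, where $w$ is imaginary and nonzero. On $\gamma^\pm$ we have $\pm u\ge|w|/\sqrt2$. By Sard's theorem and the coarea formula, we can choose $\vartheta$ so that $\gamma^\pm$ consist of smooth curves that are transversal to $\partial Q$, miss its corners, and meet the vertical sides at most $CA\beta r\lambda$ times. Exactly one branch of each set ends at each zero of $w$ in $Q$.

Consider the curves that start on the top of $Q$. Call such a curve a *crossing* if it ends on the bottom, and *exceptional* if it ends on a vertical side or at a zero. The others return to the top. The number $e$ of exceptional curves is at most $CA\beta r\lambda$, and we fix $\beta$ so that $e\le\xi r\lambda/100$.

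Count each point of $\gamma^\pm$ on the top with the sign of $\partial_x\arg w$. The total count of $\gamma^+$ has modulus at least $\xi r\lambda/(2\pi)-1$. On any interval of the top, the counts of $\gamma^+$ and $\gamma^-$ differ by at most one. The two ends of a returning curve have opposite signs, and no crossing separates them.

Order the crossings from left to right, and call a maximal block of consecutive crossings in $\gamma^+$ a *run*. On the interval spanned by a run, the returning curves cancel and $\gamma^-$ has no crossing. So the signed count of the run has modulus at most $1$ plus the number of exceptional curves starting in this interval. Summing over the runs, we find that their number is at least
$$\xi r\lambda/(2\pi)-1-2e\ge\xi r\lambda/10.$$
Take one crossing from each run, and one crossing of $\gamma^-$ between consecutive runs. With the bottom of $Q$, they form a comb of height $t$ having at least $\xi r\lambda/10$ teeth. This contradicts Hypothesis 2. ∎

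**Theorem 2.5.** *Assume Hypotheses 1 and 2. There is a subsequence such that, for it and all its subsequences, $U\in H^1(B)$ and*
$$|\nabla U|^2\le\mu\quad\text{a.e. in }B.$$
*Moreover, for every $z$, almost every $r$, and every nondegenerate closed arc $I\subset\partial B(z,r)\cap B$,*
$$\limsup\lambda^{-1}\max_I\log(1+|u|)\le\operatorname*{ess\,sup}_IU. \tag{2.12}$$

*Proof.* By diagonal extraction we obtain $L$, and limits $\rho_b,X_b$ for all rational discs $b$ as in Lemma 2.3.

The sets $E_n=\{L>0,\ \eta=1,\ \varphi\ge\lambda\}$ converge in measure to $\{L>0\}$. Hence $(\nabla\rho'-X')\mathbf 1_{E_n}$ converges weakly to $(\nabla\rho_b-X_b)\mathbf 1_{\{L>0\}}$. By (2.9), (2.3), and lower semicontinuity,
$$\int_{\{L>0\}}\zeta^2|\nabla\rho_b-X_b|^2\le\int\zeta^2\,d\nu\qquad\forall\zeta\in C_c^\infty(B).$$
Thus $|\nabla\rho_b-X_b|^2\le\mu$ on $\{L>0\}$. The same argument gives $|\nabla L|^2\le\mu$. By Lemma 2.4, $|\nabla\rho_b|\le|\nabla\rho_b-X_b|$ on $\{\rho_b>0\}$. Consequently
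$$F_b=\min(\rho_b^+,L)\qquad\text{satisfies}\qquad0\le F_b\le1,\quad|\nabla F_b|^2\le\mu.$$
These bounds pass to $F=\inf_bF_b$.

We have $1+|u|\le\min(2+|w|,1+\varphi)$. By property 3, the left side of (2.12) is therefore at most the maximum on $I$ of any finite minimum of the $F_b$. For almost every $r$, $\mu$ is integrable on $I$. These finite minima are then equicontinuous on $I$ and decrease uniformly to the trace of $F$. This proves (2.12) with $F$ in place of $U$.

It remains to show that $U=F$ almost everywhere. Let $z$ be a Lebesgue point of $F$. By (2.8), the mean over $r\in(s,2s)$ of $\max_{\partial B(z,r)}|F-F(z)|$ tends to zero with $s$. Then (2.1) gives $U(z)\le F(z)$. In the same way, the upper limit $L^*$ of $(\varphi_n)$ satisfies $L^*\le L$ almost everywhere. On the other hand, (2.10) gives
$$\rho_b+L\le\max_{\overline{2b}}U+\max_{\overline{2b}}L^*\quad\text{a.e. in }b.$$
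Letting $b$ shrink to $z$, we get $F\le(U+L^*-L)^+\le U$ almost everywhere. ∎

## 3. A waveguide problem

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz domain formed by a bounded polygon and $J\ge2$ disjoint half-strips, the guides. In its own coordinates each guide is $\{x>0,\ 0<y<d\}$, and we assume $\pi<kd<2\pi$. The absorbing boundary $\Gamma_a\subset\partial\Omega$ is a nonempty finite union of closed segments on the boundary of the polygon. The rest of $\partial\Omega$, denoted by $\Gamma_0$, is metallic. We put
$$e_m(y)=\sqrt{2/d}\,\sin(m\pi y/d),\qquad\kappa=\sqrt{k^2-\pi^2/d^2},\qquad\gamma_m=\sqrt{m^2\pi^2/d^2-k^2}\quad(m\ge2).$$

A *design domain* is a bounded open set $D\subset\Omega$ with $\overline D\cap\Gamma_a=\emptyset$. An *$(N,\varepsilon)$-design* in $D$ is a union $K$ of at most $N$ disjoint closed discs of radius $\varepsilon$ contained in $D$. The field solves
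$$\begin{cases}\Delta u+k^2u=0&\text{in }\Omega\setminus K,\\ u=0&\text{on }\Gamma_0\cup K,\\ \partial_nu-iku=0&\text{on }\Gamma_a,\\ u=(\delta_{1j}e^{-i\kappa x}+S_je^{i\kappa x})e_1(y)+o(1)&\text{as }x\to\infty\text{ in guide }j.\end{cases} \tag{3.1}$$
This problem has a unique solution (section 5.1). By Green's formula, the relative loss of energy is
$$P=1-\sum_{j\ge2}|S_j|^2=|S_1|^2+\frac k\kappa\int_{\Gamma_a}|u|^2>0. \tag{3.2}$$

Let $\mathcal U$ be the set of real smooth functions on $\overline\Omega$ that vanish near $\Gamma_a$, are constant far out in each guide, and are at least $1$ on some path in $\Omega$ going from infinity in guide 1 to infinity in another guide. We define
$$C_*=\inf_{U\in\mathcal U}\int_\Omega|\nabla U|^2. \tag{3.3}$$
Every $U\in\mathcal U$ is at least $1$ somewhere on each cross-section of guide 1. Hence $C_*>0$, by (2.8) and Poincaré's inequality.

### 3.1. The domain truncation

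Let $\Omega_R$ be obtained by cutting the guides along their cross-sections $\Sigma_j=\{x=R\}$. We fix $R_0>1$ with $D\subset\Omega_{R_0-1}$. For $R\ge R_0$, problem (3.1) is equivalent to
$$a(u,v)=-2i\kappa e^{-i\kappa R}\,\overline{v_{1,1}}\qquad\forall v, \tag{3.4}$$
posed in the space of functions of $H^1(\Omega_R)$ that vanish on $\Gamma_0\cup K$. Here $v_{j,m}=\int_{\Sigma_j}ve_m$ and
$$a(u,v)=\int_{\Omega_R}(\nabla u\cdot\nabla\bar v-k^2u\bar v)-ik\int_{\Gamma_a}u\bar v+\sum_j\Big(-i\kappa u_{j,1}\overline{v_{j,1}}+\sum_{m\ge2}\gamma_mu_{j,m}\overline{v_{j,m}}\Big).$$

In the rest of this section we consider a sequence of designs in $D$ with $P\to0$, and we set
$$\sigma=\sqrt P,\qquad M=1+\sup_\Omega|u|,\qquad\lambda=\log(M/\sigma).$$
No bound on $M$ is assumed, so resonant designs are included.

### 3.2. The number of sign changes

**Lemma 3.1.** *Let $v=\Re u/\sigma$ or $v=\Im u/\sigma$. In any fixed bounded part of $\Omega$, the combs of $v$ of height at least $\lambda$ have $o(\lambda)$ teeth.*

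*Proof.* Fix $R\ge2R_0$ so that $\Omega_R$ contains this part. Given a comb of height $t_0\ge\lambda$, choose a regular value $t\in(t_0,2t_0)$ of $|v|$. Call a component of $\{|v|>t\}\cap\Omega_R$ *essential* if $|v|$ exceeds $2t$ on it. We claim that the number $m$ of essential components satisfies
$$m\le C_R+C\lambda/R, \tag{3.5}$$
with $C$ independent of $R$.

On $\Sigma_j$, the coefficient of $e_l$ in $v$ is $O(e^{\lambda-\gamma_lR/2})$ for $l\ge2$. So $v$ differs there by at most $1$ from a sine polynomial of degree at most $C(1+\lambda/R)$. This polynomial takes one of the values $\pm5t/4$ on every interval of $\{|v|>t\}$ on which $|v|$ exceeds $3t/2$. Each such interval borders only one component. Therefore at most $C(1+\lambda/R)$ components have a boundary point on $\bigcup\Sigma_j$ where $|v|>3t/2$.

Let $O$ be any other essential component, and put $s=\sup_O|v|>2t$. By (3.2), $\|\partial_nv\|_{L^2(\Gamma_a)}\le C$. Lemma 5.1 gives
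$$s/4\le s-3t/2\le C_R\big(|O|^{1/2}s+1\big).$$
Since $s\ge\lambda\to\infty$, we get $|O|\ge c_R>0$. This proves (3.5).

The closures in $\Omega_R$ of the essential components are disjoint, path connected, and miss the base $Z$ of the comb. Follow each tooth until it first meets one of these closures, and label the tooth by that component. Consecutive labels differ, because the signs alternate. The labels contain no subsequence $O,O',O,O'$ with $O\ne O'$. Otherwise two disjoint curves in the complement of $Z$ would join interlaced points of one side of $Z$.

A word on $m$ letters with these two properties has length at most $2m-1$ [6]. By (3.5), the number of teeth is at most $2C_R+2C\lambda/R$. As $R$ is arbitrary, the lemma follows. ∎

### 3.3. The lower bound

**Theorem 3.2.** *Let $D$ be a design domain. For every sequence of $(N,\varepsilon)$-designs in $D$ satisfying (1.2) and $P\to0$,*
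$$\liminf\frac{\Lambda(N,\varepsilon)}{\log^2P}\ge\frac{C_*}4.$$
*In particular, (1.3) holds uniformly over the designs in $D$ when (1.2) holds and $\Lambda\to\infty$.*

*Proof.* Suppose that $\Lambda\le c\log^2\sigma$ along a subsequence. We must show that $c\ge C_*$. We may assume that $\lambda^{-1}\log(1/\sigma)\to\alpha\in[0,1]$. The measure $\nu$ associated with the designs is then carried by $\overline D$ and has mass at most $c\alpha^2$.

*Step 1: the limit profile.* Remove $\Gamma_a$ and the corners from $\overline\Omega$. Cover the rest by countably many small discs $B$ such that either $5B\subset\Omega$, or $5B\cap\Omega$ is a half-disc with its diameter on $\Gamma_0$. In the second case we extend $u$ by odd reflection, which at most doubles the number of holes.

By Lemma 3.1, Theorem 2.5 applies in every $B$ to $\Re u/\sigma$ and to $\Im u/\sigma$. After a diagonal extraction, let $U$ be the upper limit of $u/\sigma$ on $\overline\Omega\setminus\Gamma_a$. It is the maximum of the upper limits of the real and imaginary parts. Hence
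$$0\le U\le1,\qquad\int_\Omega|\nabla U|^2\le c\alpha^2,\qquad\nabla U=0\ \text{ off }\overline D. \tag{3.6}$$
We apply (2.1) to $u$ extended by zero, and use (2.12). For every $z\in\overline\Omega\setminus\Gamma_a$ this gives
$$U(z)\le\operatorname*{ess\,sup}_{\partial B(z,r)\cap\Omega}U\qquad\text{for a.e. }r<\min\big(1/k,\operatorname{dist}(z,\Gamma_a)\big). \tag{3.7}$$

*Step 2: $U$ vanishes near $\Gamma_a$.* By (3.6), $U$ is almost everywhere constant near each segment of $\Gamma_a$. Let $B_0$ be a small disc centered at the midpoint of the segment. The Cauchy data of $u/\sigma$ on the segment are bounded in $L^2$, so their layer potentials are bounded in $L^2(B_0)$. Subtracting these potentials from $\mathbf 1_\Omega u/\sigma$, we obtain a solution $H$ of the Helmholtz equation in $B_0$ with
$$\|H\|_{L^2(B_0\setminus\Omega)}\le C,\qquad\|H\|_{L^2(B_0)}\le Ce^\lambda.$$
Take a small disc $b$ outside $\Omega$, tangent to the segment, with $2b\subset B_0$. Expand $H$ in Bessel functions about the center of $b$. For $0<s\le1$, $J_m(s)$ is comparable to $(s/2)^m/m!$, uniformly in $m\ge0$. Hölder's inequality therefore gives $\|H\|_{L^2(2^\theta b)}\le Ce^{\theta\lambda}$ for $0<\theta<1$.

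It follows that $U\le\theta$ on the nonempty open set $2^\theta b\cap\Omega$, so the constant is zero. By (3.7), $U$ vanishes at every point near $\Gamma_a$.

*Step 3: $\alpha>0$.* If $\alpha=0$, then (3.6), (3.7), and Step 2 give $U\equiv0$. Lemma 5.2 then yields $\log M=o(\lambda)$. This is impossible, since $\lambda=\log M+\log(1/\sigma)$.

*Step 4: the set where $U\ge\alpha$ joins two guides.* Take $R=R_0$. The set $E=\{U\ge\alpha\}\cap\overline{\Omega_R}$ is compact and misses $\Gamma_a$. We claim that some component $E_0$ of $E$ meets both $\Sigma_1$ and another cross-section.

If not, $E$ splits into disjoint compact sets $E_1,E_2$, where $E_1$ misses $\bigcup_{j\ge2}\Sigma_j$ and $E_2$ misses $\Sigma_1$. Choose a real smooth function $\chi$, equal to $0$ near $E_1\cup\Sigma_1\cup\Gamma_a$ and to $1$ near $E_2\cup\bigcup_{j\ge2}\Sigma_j$. Taking $v=\chi u$ in (3.4), we get
$$\kappa(1-P)=\Im\int_{\Omega_R}\bar u\,\nabla u\cdot\nabla\chi.$$
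On a compact neighborhood of the support of $\nabla\chi$ in $\overline{\Omega_R}$, the maximum of $U$ is less than $\alpha$. Thus $u\to0$ uniformly there. By Caccioppoli's inequality the right side tends to zero, which contradicts $P\to0$.

*Step 5: an admissible function.* Extend $U|_{\Omega_{R+1}}$ to an element of $H^1(\mathbb R^2)$. Let $U_s$ be its convolution with a radial mollifier supported in $\{s/2<|z|<s\}$. On a circle, the maximum of $U$ exceeds its mean by at most the integral of $|\nabla U|$. Averaging (3.7) in $r$, we obtain
$$U_s(z)\ge\alpha-C\|\nabla U\|_{L^2(B(z,s))}\qquad\forall z\in E_0.$$
The last term tends to zero uniformly as $s\to0$.

In each guide, $U$ is almost everywhere constant for $x>R-1$. By (3.7), this constant is at least $\alpha$ whenever $E_0$ enters that part of the guide. Using a fixed cutoff, we glue $U_s$ to these constants, and to zero near $\Gamma_a$. The resulting smooth functions have gradients converging to $\nabla U$ in $L^2(\Omega)$.

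For any $\theta\in(0,\alpha)$ and small $s$, they exceed $\alpha-\theta$ on a neighborhood of $E_0$ and on the far parts of the two guides that it joins. This set contains a path in $\Omega$ as required in the definition of $\mathcal U$. Hence $(\alpha-\theta)^2C_*\le c\alpha^2$, and letting $\theta\to0$ gives $c\ge C_*$. ∎

## 4. Nearly optimal designs

The designs consist of a thick wall, in which the density of holes follows $|\nabla U|^2$, and of a matching device that cancels the reflection. We assume (1.2) and $\Lambda\to\infty$, so that $N/|\log\varepsilon|\to\infty$.

Fix a small $\theta>0$. By composing a near minimizer of (3.3) with a smooth truncation, we obtain $U\in\mathcal U$ with $0\le U\le1$ and $\int|\nabla U|^2<C_*+\theta$, equal to $1$ near a path from guide 1 to some guide $j\ne1$. Choose $R$ so that $U$ is constant for $x>R-1$ in each guide.

Let $G$ be a connected Lipschitz domain made of the parts $x>R-\frac12$ of guides 1 and $j$ and of a thin tube in $\Omega_R$ joining them, with $U=1$ near $\overline G$. For $v$ vanishing on $\Gamma_0$ and measurable $Y\subset\Omega_R$, Sobolev's inequality gives
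$$\int_Y|v|^2\le C_0|Y|^{1/2}\int_{\Omega_R}|\nabla v|^2. \tag{4.1}$$
Choose a collar $T$ of $\Gamma_a$ in $\Omega$ so thin that $U=0$ near $\overline T$ and $k^2C_0(2|T|)^{1/2}\le\theta$. The wall will occupy $W=\Omega_R\setminus(\overline G\cup\overline T)$.

### 4.1. The wall

Cover $\overline W$ by finitely many squares of a fine grid. Choose a function $\varrho$, equal to a positive constant $\varrho_i$ on the $i$th square and to zero elsewhere, such that
$$\varrho\ge|\nabla U|^2\ \text{ in }\Omega,\qquad I:=\int\varrho<C_*+\theta.$$
Divide the $i$th square into equal square cells of side $h_i$, where $h_i^{-2}\sim(1-\theta)N\varrho_i/I$. At the center of each cell put a closed disc of radius $\varepsilon$, provided that this disc lies in $W$. At most $(1-\theta+o(1))N$ holes are used.

Let $W_n$ be the set of points of $W$ at distance more than $C_1N^{-1/2}$ from $\Omega\setminus W$, with $C_1$ large. Then $|W\setminus W_n|\to0$, and $\nabla U=0$ off $W_n$ for large $n$.

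**Lemma 4.1.** *For large $n$, every $v\in H^1(\Omega_R)$ vanishing on $\Gamma_0$ and on these holes satisfies*
$$(1-2\theta)\frac\Lambda I\int_{W_n}\varrho|v|^2\le\int_{\Omega_R}|\nabla v|^2. \tag{4.2}$$

*Proof.* We use the cell argument of [15]. Extend $v$ by zero across $\Gamma_0$, and consider a cell $Q$ of side $h=h_i$ that meets $W_n$.

Suppose that $Q$ contains a hole, and let $m$ be the mean of $v$ on the inscribed circle. Radial integration gives $|m|^2\le(2\pi)^{-1}\log(h/\varepsilon)\int_Q|\nabla v|^2$, and Poincaré's inequality gives $\|v-m\|_{L^2(Q)}\le Ch\|\nabla v\|_{L^2(Q)}$. Hence
$$\int_Q|\nabla v|^2\ge\frac{2\pi-o(1)}{h^2\log(h/\varepsilon)}\int_Q|v|^2=(1-\theta-o(1))\frac{\Lambda\varrho_i}I\int_Q|v|^2.$$
If $Q$ contains no hole, it meets the complement of $\Omega$. Then $v$ vanishes on a fixed proportion of $3Q$, and $\int_Q|v|^2\le CN^{-1}\int_{3Q}|\nabla v|^2$. Since $\Lambda/N\to0$, summing over the cells proves (4.2). ∎

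### 4.2. The matching device

For a bounded, compactly supported potential $V$, consider $-\Delta u+Vu=k^2u$ in $G$, with $u=0$ on $\partial G$ and the conditions of (3.1) at infinity. When this problem is well posed, we denote its coefficients by $S_1[V]$ and $S_j[V]$. The following construction is a version of the double-slug tuner of microwave engineering.

**Lemma 4.2.** *There are a closed disc $\mathcal P\subset\mathbb R^2$ and potentials $V_p$, $p\in\mathcal P$, with the following properties. Each $V_p$ takes fixed positive values on four disjoint squares in $G$ and vanishes elsewhere. Two squares are fixed, and two are translated along guide 1, continuously in $p$. The problem is well posed for every $p$, and $S_1[V_p]$ does not vanish on $\partial\mathcal P$ and has nonzero winding number there.*

*Proof.* Take a square $Q_0\subset G\cap\Omega_R$ and $V=t\mathbf 1_{Q_0}$. If $\Im t<0$, the energy identity and unique continuation give uniqueness. By the analytic Fredholm theorem, the problem is then well posed for some $t>0$.

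Let $u_1,u_j$ be the corresponding solutions with incidence from guides 1 and $j$. Neither vanishes on an open set. So there is a second small square $Q_1\subset G\cap\Omega_R$ with $\int_{Q_1}u_1^2\ne0$ and $\int_{Q_1}u_1u_j\ne0$. Up to a nonzero factor, these integrals are the derivatives of $S_1$ and $S_j$ in the direction $\mathbf 1_{Q_1}$. Adding a small positive multiple of $\mathbf 1_{Q_1}$, we obtain a potential $V^0$ for which both coefficients are nonzero. By conservation of energy, $S^0=S_1[V^0]$ satisfies $0<|S^0|<1$.

In guide 1, beyond $x=R$, we now add the potential
$$s\,\big(\mathbf 1_{[p_1,p_1+d]}+\mathbf 1_{[p_1+p_2,\,p_1+p_2+d]}\big)(x),\qquad s>0,\quad p_2>d.$$
It does not couple the modes. The solution for the first mode that equals $e^{-i\kappa x}$ beyond the two slabs has the form $Ae^{-i\kappa x}+Be^{i\kappa x}$ before them, with $|A|^2-|B|^2=1$. Let $A_1,B_1$ be the coefficients for the single slab $[0,d]$. Multiplying the transfer matrices gives
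$$|B|=2|A_1B_1|\,|\cos(\kappa p_2+\arg A_1)|,$$
and $B/A$ depends on $p_1$ only through a factor $e^{-2i\kappa p_1}$. Since $|B_1|\to\infty$ as $s\to\infty$, we can fix $s$ and find a point where $B/A=S^0$ and $p\mapsto B/A$ is a local diffeomorphism. Let $\mathcal P$ be a small disc about this point. These properties persist when $\mathcal P$ is translated in $p_1$ by a multiple of $\pi/\kappa$.

For $m\ge2$, the decaying solution of the $m$th modal equation has a negative logarithmic derivative. Before the slabs it is thus proportional to $e^{-\gamma_mx}+r_me^{\gamma_m(x-2p_1)}$, with $|r_m|<1$. On these modes, the slabs only replace $\gamma_m$ by $\gamma_m(1+O(e^{-2\gamma_m(p_1-R)}))$ in the boundary form on $\Sigma_1$. As $\mathcal P$ is translated to infinity, the problem for $V^0$ with this modified form becomes well posed, and its reflection coefficient $S^0(p)$ tends to $S^0$ uniformly.

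Matching the first mode shows that the full problem is well posed, with
$$S_1[V_p]=\frac{A}{\bar A-S^0(p)\bar B}\,\big(S^0(p)-B/A\big).$$
The first factor is continuous and nonzero on $\mathcal P$. The second has winding number $\pm1$ on $\partial\mathcal P$ once the translation is large enough. ∎

We fix this family. We cut guide 1 beyond all positions of the slabs, and the other guides at $x=R$. This defines a bounded domain $\Omega^\sharp$, and we take $D=\Omega^\sharp\setminus\overline T$.

Each square on which $V_p$ has the value $t$ is now replaced by a lattice of holes of radius $\varepsilon$, centered in cells of side $h$ with $h^2|\log\varepsilon|\to2\pi/t$. This uses $O(|\log\varepsilon|)=o(N)$ holes. Together with the wall, they form an $(N,\varepsilon)$-design $K_p$ in $D$.

**Lemma 4.3.** *For large $n$, the solutions associated with $K_p$ are bounded in $H^1(\Omega^\sharp)$, uniformly in $n$ and $p$, and $S_1=0$ for some $p\in\mathcal P$.*

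*Proof.* Let $p_n\to p$, and suppose that the solutions converge weakly to $u$. By (4.2), $u=0$ on $W$. Thus $\mathbf 1_Tu$ is an admissible test function in (3.4), written on $\Omega^\sharp$. Passing to the limit and taking real parts gives $\int_T|\nabla u|^2=k^2\int_T|u|^2$. By (4.1) and the choice of $T$, $u=0$ on $T$.

For the four lattices we use the correctors of Cioranescu and Murat [5]. These functions $\omega_n$ vanish on the holes, equal $1$ outside the squares, and converge weakly to $1$ in $H^1$. For smooth $v$ they satisfy
$$\int\nabla u_n\cdot\nabla(\omega_n\bar v)\to\int\big(\nabla u\cdot\nabla\bar v+V_pu\bar v\big)$$
whenever $u_n\rightharpoonup u$ in $H^1$ and $u_n$ vanishes on the holes. The convergent translations are removed by a change of variables on each square. Testing with $\omega_nv$, where $v$ vanishes outside $G$, we see that $u$ solves the problem in $G$ with potential $V_p$.

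If the solutions were unbounded, the same argument would show that, after normalization in $H^1$, they converge weakly to zero. This contradicts Gårding's inequality (5.1). So they are bounded, and their reflection coefficients converge to $S_1[V_p]$ uniformly on $\mathcal P$.

For fixed $n$, the reflection coefficient is continuous in $p$, since the holes can be moved by a smooth family of diffeomorphisms. For large $n$ it has nonzero winding number on $\partial\mathcal P$, so it vanishes somewhere in $\mathcal P$. ∎

### 4.3. The upper bound

**Theorem 4.4.** *For every $c\in(0,2)$ there is a design domain $D$ with the following property. Along any sequence $(N,\varepsilon)$ satisfying (1.2) and $\Lambda\to\infty$, there are eventually $(N,\varepsilon)$-designs in $D$ with*
$$S_1=0,\qquad P\le\exp\big(-c\sqrt{\Lambda/C_*}\big).$$

*Proof.* We take the reflectionless design of Lemma 4.3 and use Agmon's method [1]. Put
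$$\ell^2=(1-2\theta)(1-3\theta)\Lambda/I,\qquad\xi=e^{\ell(1-U)}-1.$$
The function $\xi$ vanishes on $G$ and is constant on each cross-section bounding $\Omega^\sharp$. The real part of (3.4), with $v=\xi^2u$, gives
$$\mathcal E:=\int|\nabla(\xi u)|^2\le k^2\int|\xi u|^2+\int|\nabla\xi|^2|u|^2.$$
We estimate the first term by (4.2) on $W_n$ and by (4.1) on $T\cup(W\setminus W_n)$. It is at most $(\theta+o(1))\mathcal E$. For the second term we use
$$|\nabla\xi|^2\le\ell^2\varrho\,\mathbf 1_{W_n}\big((1+\theta)\xi^2+C_\theta\big).$$
By (4.2) and Lemma 4.3, this term is at most $(1-2\theta)\mathcal E+C\ell^2$. Hence $\mathcal E\le C\ell^2$.

On $\Gamma_a$ we have $\xi=e^\ell-1$. The trace theorem and (3.2) give $P\le C\ell^2e^{-2\ell}$. Since $I<C_*+\theta$, the result follows if $\theta$ was chosen small enough. ∎

*Example.* Let the polygon be $(0,l)\times(-b,b)$ with $2b>d$. Attach two guides at the middle of its vertical sides, and let its horizontal sides be absorbing. Every admissible path meets every vertical section, so $C_*\ge2l/b$. Smoothing the function $\min\big(1,(b-|y|)/(b-d/2)\big)$ gives $C_*\le2l/(b-d/2)$. Thus the best asymptotic value of $-\log P/\sqrt\Lambda$, over all design domains, lies between $\sqrt{(2b-d)/l}$ and $\sqrt{2b/l}$.

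## 5. Appendix

### 5.1. Existence and uniqueness of the solution

The form $a$ satisfies
$$\Re a(v,v)\ge\|\nabla v\|_{L^2}^2-k^2\|v\|_{L^2}^2, \tag{5.1}$$
so the Fredholm alternative applies, as in [16, section 5.1]. For a solution of the homogeneous problem, $\Im a(u,u)=0$ gives $u=0$ on $\Gamma_a$, and then $\partial_nu=0$ there. Since $\Omega\setminus K$ is connected, $u=0$ by unique continuation. The same argument shows that the integral in (3.2) is positive.

### 5.2. Two uniform estimates

The constants below do not depend on the design in $D$.

**Lemma 5.1.** *Let $v$ be a real multiple of $\Re u$ or $\Im u$, and let $R\ge R_0$ and $0\le t\le h$. Let $O$ be a union of components of $\{v>t\}\cap\Omega_R$, with $v\le h$ on $\overline O\cap\bigcup\Sigma_j$. Then*
$$\sup_Ov\le h+C_RF,\qquad F=\|v\|_{L^2(O)}+\|\partial_nv\|_{L^2(\Gamma_a)}.$$

*Proof.* For $s\ge h$, the function $v_s=(v-s)^+\mathbf 1_O$ belongs to $H^1(\Omega_R)$ and vanishes on $\Gamma_0$, on $K$, and on the cross-sections. Let $m(s)$ be the area of $\{v_s>0\}$ plus the length of the part of $\Gamma_a$ where $v_s>0$. We test the equation with $v_s$ and use the embeddings of $H^1(\Omega_R)$ into $L^8(\Omega_R)$ and $L^8(\Gamma_a)$. This gives $\|\nabla v_s\|_{L^2}\le C_RFm(s)^{3/8}$, and hence
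$$m(s')\le\Big(\frac{C_RF}{s'-s}\Big)^8m(s)^3\qquad(s'>s\ge h).$$
Stampacchia's iteration [11] yields $m(h+C_RF)=0$, with a larger constant. ∎

**Lemma 5.2.** *There are a compact set $\Omega'\subset\Omega$ and a constant $C$ such that $\sup_\Omega|u|\le C(1+\sup_{\Omega'}|u|)$.*

*Proof.* By (3.4) and (5.1), $\|u\|_{H^1(\Omega_{R_0})}\le C(1+\|u\|_{L^2(\Omega_{R_0})})$. Choose $\Omega'$ so that $\Omega_{R_0}\setminus\Omega'$ has small area. By Sobolev's inequality, the contribution of this set can be absorbed in the left side. Thus $\|u\|_{H^1(\Omega_{R_0})}\le C(1+\sup_{\Omega'}|u|)$.

The modal expansion from $x=R_0-1$ gives the required bound on $|u|$ for $x\ge R_0$ in each guide. Lemma 5.1, with $t=0$, extends it to $\Omega_{R_0}$. ∎
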